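\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,dsfont,booktabs,natbib,hyperref}

\newcommand{\qed}{\hfill\rule{1.5ex}{1.5ex}\par\medskip}
\newenvironment{proof}{\par\noindent{\bf Proof\ }}{\qed}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{definition}[lemma]{Definition}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\un}{\mathds{1}}
\newcommand{\sh}{\widehat{s}}
\newcommand{\ah}{\widehat{a}}
\newcommand{\sag}{\widehat{s}^{\,\mathrm{ag}}}
\newcommand{\scv}{\widehat{s}^{\,\mathrm{cv}}}
\newcommand{\sre}{\widehat{s}^{\,\mathrm{re}}}
\newcommand{\Ror}{R^{\mathrm{or}}_n}
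\newcommand{\HO}{\mathrm{HO}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\osc}{osc}

\title{When aggregation improves cross-validation:\\ the risk of Agghoo for projection density estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Aggregated hold-out (Agghoo) averages the estimators selected by the hold-out on several data splits. It often beats cross-validation (CV) in experiments, and Maillard, Arlot and Lerasle asked for a proof. We compare the two methods in least-squares density estimation. We consider any polynomial collection of projection estimators satisfying sup-norm conditions, a density bounded above and below, and a polynomial nonparametric rate. For fixed $V\ge 3$ and all sample sizes outside a set of density zero, the risk of $V$-fold CV minus the risk of $V$-fold Agghoo equals, at first order, $\theta$ times the variance caused by hold-out selection, where $1-3/(2V-1)\le\theta\le1$. So Agghoo is then never worse than CV at first order, and it is better exactly when selection is unstable.

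For regular histograms in dimension $d\le3$ and every positive nonconstant $C^3$ density, we compute the limiting ratio of Agghoo's risk to the oracle risk. It does not depend on the density. With ten folds it is about $0.49$, $0.29$ and $0.20$ for $d=1,2,3$. With a growing number of small training sets, Agghoo converges polynomially faster than the best regular histogram. For $d\ge5$, the gain of $V$-fold Agghoo over CV vanishes for most sample sizes.
\end{abstract}

\section{Introduction}

Cross-validation (CV) is the standard way to choose among several estimators \citep{AC10}. It averages hold-out risk estimates over several data splits and then selects one candidate. Aggregated hold-out (Agghoo) performs these operations in the opposite order: it selects one candidate on each split, and then averages the selected estimators. The two methods have essentially the same training cost.

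\citet{MAL17} observed that Agghoo can do much better than CV. By analogy with bagging \citep{Bre96,BY02}, they suggested that this happens when the hold-out choice is unstable. Their theorems show that Agghoo is not much worse than the hold-out, and they left open the problem of proving that it improves on CV. The problem is restated for general losses by \citet{MAL21}. The oracle inequalities of that paper, and those of \citet{Mai22}, also go through a comparison with the hold-out, so they cannot detect a gain from averaging.

The closest earlier work is the thesis of \citet{Mai20}. For trigonometric density estimators, it shows that Agghoo can beat the best single estimator, by a constant factor in favorable cases. The underlying local analysis \citep{Mai21} requires a shape condition on the Fourier coefficients and a vanishing validation fraction. We know of no comparison of Agghoo with CV for general collections of models and ordinary splits, such as ten folds.

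\medbreak

The difficulty is that all splits use the same data. A hold-out choice could vary a lot from one sample to another and still be the same on all splits of a given sample. Averaging would then bring no gain over refitting. Ruling this out requires the joint law of two hold-out choices, which is governed by fluctuations much smaller than the risk. We show that, for projection estimators, the two choices behave like the minimizers of two Gaussian processes with explicit correlations. For $V$-fold splits with $V\ge3$, their maximal correlation is at most $1/(2V-1)$, for every collection and density satisfying our assumptions.

\paragraph{Contributions}
We work in least-squares density estimation, under the boundedness, cardinality and rate assumptions \eqref{H1}--\eqref{H3} of Section~\ref{sec:theory}. Theorem~\ref{thm:general} is a general comparison. For fixed $V\ge3$ and all sample sizes outside a set of density zero, the gain of $V$-fold Agghoo over $V$-fold CV is, at first order, the variance due to hold-out selection times a factor close to one. For $V=10$, this factor lies between $0.84$ and $0.95$. In this setting, instability is thus both necessary and sufficient for Agghoo to improve on CV.

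We then consider regular histograms and positive nonconstant $C^3$ densities on $[0,1]^d$. For $d\le3$, Theorem~\ref{thm:hist} gives the exact first-order risk of Agghoo. By Corollary~\ref{cor:hist}, $V$-fold Agghoo asymptotically beats every selection rule by a constant factor, for every such density and every $V\ge2$. Other splits give a faster rate of convergence. Proposition~\ref{prop:high} shows that the gain over CV disappears for most sample sizes when $d\ge5$. Section~\ref{sec:num} uses the exact formula to discuss the choice of Agghoo's parameters.

\section{Setting and definitions}

\subsection{Least-squares density estimation}

Let $X,X_1,\dots,X_n$ be independent with law $P$, which has a density $s$ with respect to a known probability measure $\mu$. Write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\mu)$. The risk of an estimator $\widetilde s$ is $R(\widetilde s)=\bE\|\widetilde s-s\|^2$. For $T\subset\{1,\dots,n\}$, let $P_Tg=|T|^{-1}\sum_{i\in T}g(X_i)$.

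Let $(S_a)_{a\in\cA}$ be a countable collection, not depending on $n$, of finite-dimensional subspaces of $L^2(\mu)$ that contain the constants. Let $D_a$ be the dimension of $S_a$, let $K_a$ be the kernel of the orthogonal projection onto $S_a$, and let $s_a$ be the projection of $s$. The projection estimator trained on $T$ is
\[
\sh_a^{\,T}=\frac1{|T|}\sum_{i\in T}K_a(X_i,\cdot)=s_a+P_T\Phi_a,
\qquad\text{where}\quad \Phi_a(x)=K_a(x,\cdot)-s_a .
\]
We omit $T$ when the whole sample is used. Put $\langle\Phi_a,\Phi_b\rangle_P=\bE\langle\Phi_a(X),\Phi_b(X)\rangle$. With $t$ observations, the risk of this estimator is
\[
r_t(a)=B_a+\frac{v_a}{t},\qquad B_a=\|s-s_a\|^2,\qquad v_a=\|\Phi_a\|_P^2 .
\]
Let $r(t)=\inf_{a\in\cA}r_t(a)$.

\subsection{Selection of a model by cross-validation}

The candidates are $\cA_n=\{a:D_a\le n\}$. The hold-out choice $\ah_T$ minimizes
\[
\HO_T(a)=\|\sh_a^{\,T}\|^2-2P_{T^c}\,\sh_a^{\,T}
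\]
over $\cA_n$. All ties are broken by a fixed order. Given training sets $T_1,\dots,T_V$, the CV choice $\ah_{\mathrm{cv}}$ minimizes $\sum_j\HO_{T_j}(a)$. The CV estimator and the refitted hold-out estimator are trained on the whole sample:
\[
\scv=\sh_{\ah_{\mathrm{cv}}},\qquad \sre=\sh_{\ah_{T_1}} .
\]
No estimator selected among $(\sh_a)_{a\in\cA_n}$ has a risk below the \emph{oracle risk}
\[
\Ror=\bE\min_{a\in\cA_n}\|\sh_a-s\|^2 .
\]
For \emph{$V$-fold splits}, $n$ is a multiple of $V$ and the sets $T_j^c$ partition $\{1,\dots,n\}$ into equal parts.

\begin{definition}
Let $a_1,a_2$ be independent copies of $\ah_{T_1}$, independent of $X_1,\dots,X_n$. The \emph{instability} of the hold-out is
\[
I_n=\tfrac12\,\bE\|\sh_{a_1}-\sh_{a_2}\|^2 .
\]
\end{definition}
This is the variance created by the randomness of the selected model. It depends only on the law of a single hold-out choice, and not on how different splits interact.

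\subsection{Aggregated hold-out (Agghoo)}

The Agghoo estimator is
\[
\sag=\frac1V\sum_{j=1}^V\sh^{\,T_j}_{\ah_{T_j}} .
\]
An averaged form of CV of the same kind was studied by \citet{LM12}. Agghoo differs from the procedure of \citet{JH15}, which refits before averaging, and from that of \citet{HR09}, which averages the selected parameters.

For histograms, our results connect Agghoo with averaged shifted histograms \citep{Sco85}, purely random forests \citep{AG14} and histogram transform ensembles \citep{Han19}. These works show that averaging over shifted partitions reduces the bias, and the variance factor $2/3$ below goes back to \citet{Sco85}. There, the user supplies the shifts. Here, all the variation of the partition comes from hold-out selection.

\section{Theoretical guarantees}\label{sec:theory}

We assume that, for some $L\ge1$ and $\delta>0$,
\begin{gather}
L^{-1}\le s\le L,\qquad \sup_xK_a(x,x)\le LD_a,\qquad \|s_a\|_\infty\le LD_a^{1/4}\quad\text{for all }a,\tag{H1}\label{H1}\\
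|\{a:D_a\le t\}|\le Lt^L\quad\text{for all }t\ge1,\tag{H2}\label{H2}\\
t^{-1+\delta}\le r(t)\le t^{-\delta}\quad\text{for all large }t.\tag{H3}\label{H3}
\end{gather}
If $s$ is bounded above and below, \eqref{H1}--\eqref{H2} hold for regular histograms, regular piecewise polynomials of fixed degree, trigonometric polynomials, and finite unions of these collections. The models need not be nested. Assumption \eqref{H3} says that the rate is polynomial and nonparametric.

The training sets are deterministic unless stated otherwise. We take $V\ge2$ and assume that, for some fixed $\varepsilon>0$,
\begin{equation}
|T_j|=m\ge\sqrt n\qquad\text{and}\qquad |T_j\setminus T_k|\ge\varepsilon m\quad\text{for all }j\ne k.\tag{T}\label{T}
\end{equation}
The validation size $p=n-m$ is then at least $\varepsilon m$. For $V$-fold splits, $\varepsilon=1/(V-1)$. Under \eqref{H1}--\eqref{H3}, $\Ror\sim r(n)$ by Lemma~\ref{lem:first}.

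\paragraph{General comparison with cross-validation}

\begin{theorem}\label{thm:general}
Assume \eqref{H1}--\eqref{H3}, fix $V\ge3$ and use $V$-fold splits. There exist $c>0$ and numbers $\theta_n$ with
\[
1-\frac{3}{2V-1}\le\theta_n\le1-\frac1{2V-1}
\]
such that
\begin{equation}\label{eq:main-re}
R(\sag)=R(\sre)-\theta_nI_n+O\bigl(n^{-c}r(n)\bigr).
\end{equation}
Moreover, there is a set $\cE$ of integers with $|\cE\cap[1,N]|=O(N^{1-c})$ such that, for $n\notin\cE$,
\begin{equation}\label{eq:main-cv}
R(\sag)=R(\scv)-\theta_nI_n+O\bigl(n^{-c}r(n)\bigr).
\end{equation}
\end{theorem}
Theorem~\ref{thm:general} is proved in Appendix~\ref{app:general}.

Up to a factor $1+o(1)$, both $R(\scv)$ and $R(\sre)$ lie between $r(n)$ and $Vr(n)/(V-1)$. Hence, along any sequence of sample sizes outside $\cE$,
\[
\limsup\frac{R(\sag)}{R(\scv)}\le1,
\qquad\text{and}\qquad
\frac{R(\sag)}{R(\scv)}\to1\iff\frac{I_n}{r(n)}\to0 .
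\]
By \eqref{eq:main-re}, Agghoo also beats the oracle as soon as $\liminf\theta_nI_n/r(n)>1/(V-1)$.

The set $\cE$ consists of sample sizes at which models with substantially different variances are nearly tied. At such a size, refitting may help CV and the hold-out by different amounts.

\paragraph{Exact risk for regular histograms}

Now let $\mu$ be the Lebesgue measure on $[0,1]^d$. For an integer $a\ge1$, let $S_a$ be the space of functions that are constant on each of the $a^d$ cubes of the regular grid. Assume that
\begin{equation}
s\text{ is positive, nonconstant and of class }C^3\text{ on }[0,1]^d.\tag{S}\label{S}
\end{equation}
Then \eqref{H1}--\eqref{H3} hold, and $r(t)$ is equivalent to a constant times $t^{-2/(d+2)}$. Suitable forms of CV are known to match the oracle for this collection \citep{Sto85,Cel14,AL16}, so selection leaves no room for a first-order improvement. Define
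\[
\kappa_d=\frac{2}{d+2}\Bigl(\frac23\Bigr)^d,
\qquad
\bar o=\frac1{V(V-1)}\sum_{j\ne k}\frac{|T_j\cap T_k|}{m}.
\]

\begin{theorem}\label{thm:hist}
Consider regular histograms with $d\le3$, and assume \eqref{S} and \eqref{T}. Then
\[
R(\sag)=r(m)\left[\frac{1+(V-1)\kappa_d\,\bar o}{V}+O(n^{-c})\right],
\]
where $c>0$ and the implied constant depend only on $s$ and $\varepsilon$. If $\varepsilon=1$ and $m/n$ is below a positive threshold depending on $s$, then $c$ can be taken to depend only on $d$.
\end{theorem}

\begin{corollary}\label{cor:hist}
Consider regular histograms with $d\le3$, and assume \eqref{S}.
\begin{enumerate}
\item[(i)] For $V$-fold splits with fixed $V\ge2$,
\[
\frac{R(\sag)}{\Ror}\longrightarrow\Bigl(\frac V{V-1}\Bigr)^{\frac2{d+2}}\,\frac{1+(V-2)\kappa_d}{V}<1 .
\]
\item[(ii)] Fix $V\ge2$ and $\tau\in(0,1)$. If the $T_j$ are independent uniform subsets of size $\lfloor\tau n\rfloor$, independent of the data, then
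\[
\frac{R(\sag)}{\Ror}\longrightarrow\tau^{-\frac2{d+2}}\,\frac{1+(V-1)\kappa_d\tau}{V}.
\]
\item[(iii)] There is $\alpha>0$, depending only on $d$, such that $V=\lceil n^\alpha\rceil$ disjoint training sets of size $\lfloor n/V\rfloor$ give
\[
R(\sag)=O\bigl(n^{-\frac{2+\alpha d}{d+2}}\bigr),\qquad\text{whereas}\qquad\Ror\asymp n^{-\frac2{d+2}} .
\]
\end{enumerate}
\end{corollary}
Both results are proved in Appendix~\ref{app:hist}.

The mechanism is the following. The numbers of bins selected on two splits have a ratio tending to one, but a difference tending to infinity. The two grids are therefore out of phase, and the biases of the two histograms are asymptotically orthogonal. The hold-out is consistent for the best bin width at sample size $m$, and yet its instability is of the order of the risk.

\paragraph{A stable case}

In high dimension, consecutive values of $a$ are usually far enough apart in risk for the hold-out to distinguish them.

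\begin{proposition}\label{prop:high}
Consider regular histograms with $d\ge5$, assume \eqref{S}, and use $V$-fold splits with fixed $V\ge3$. As $n\to\infty$ outside a set of density zero, $I_n=o(r(n))$ and $R(\sag)/R(\scv)\to1$.
\end{proposition}
Proposition~\ref{prop:high} is proved in Appendix~\ref{app:high}.

\section{Numerical values}\label{sec:num}

Table~\ref{tab} evaluates the limits in Corollary~\ref{cor:hist}. They are not simulation results. The exponent $c$ given by our proofs is small, and we do not claim that these limits are accurate at moderate sample sizes.

\begin{table}[ht]
\centering
\caption{Limit of $R(\sag)/\Ror$ for regular histograms under \eqref{S}. For CV, the ratio is at least $1$.}\label{tab}
\begin{tabular}{lccc}
\toprule
Splits & $d=1$ & $d=2$ & $d=3$\\
\midrule
$2$-fold & $0.79$ & $0.71$ & $0.66$\\
$5$-fold & $0.54$ & $0.37$ & $0.30$\\
$10$-fold & $0.49$ & $0.29$ & $0.20$\\
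Random, $V=10$, $\tau=1/2$ & $0.48$ & $0.28$ & $0.20$\\
\bottomrule
\end{tabular}
\end{table}

For random splits, the limit is minimized at $\tau=2/(d(V-1)\kappa_d)$ whenever this number is below one. For $V=10$, this gives $\tau=0.5$, $0.5$ and $0.625$ in dimensions $1$, $2$ and $3$. These values fall in the range $[0.5,0.8]$ that \citet{MAL17} recommended from classification experiments. The formula also shows that, for histograms, the best training fraction decreases as more splits are used.

\section{Discussion}

Under our assumptions, $V$-fold Agghoo loses nothing at first order by not refitting. Averaging over the folds restores the full-sample variance, and it also removes most of the variance due to selection. For regular histograms in dimension at most three, the second effect is of first order for every density satisfying \eqref{S}.

The proofs use the quadratic loss and the form of projection estimators. They do not cover majority votes under the 0--1 loss, the setting in which the question was first asked. We have not treated histograms with $d=4$, optimized the exponent $\alpha$, or determined whether the set $\cE$ can be removed from the conclusion $\limsup R(\sag)/R(\scv)\le1$.

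\appendix

\section{First-order approximations}

Throughout the proofs, $n$ is large. Constants $C$ may depend on $s$, on the collection and on $\varepsilon$. Exponents $c>0$ depend only on $\delta$ in Appendices A--C. Both may change from line to line.

An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has probability $O(n^{-q})$ for every $q$. All losses and criteria below are bounded by a power of $n$, so such complements are negligible in expectations. Set
\[
r=r(m),\qquad \Delta=mr,\qquad \sigma=\sqrt\Delta/m .
\]
By \eqref{H3} and \eqref{T}, $\Delta\ge n^{\delta/2}$ and $r\le n^{-\delta/2}$.

Assumption \eqref{H1} gives $v_a\ge D_a/L-L$. Also, $\langle g,\Phi_a(X)\rangle$ is the centered value at $X$ of the projection of $g$ onto $S_a$. Hence, for large $t$ and all $a,x,g$,
\begin{equation}\label{eq:basic}
D_a\le Ct\,r_t(a),\qquad \|\Phi_a(x)\|^2\le CD_a,\qquad \bE\langle g,\Phi_a(X)\rangle^2\le L\|g\|^2 .
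\end{equation}
In particular, the infimum $r(t)$ is attained, and it is attained in $\cA_n$ when $\sqrt n\le t\le n$.

\begin{lemma}\label{lem:hilbert}
Let $Q>0$ and $\eta\in(0,1]$. Let $Y=h+\sum_iy_i(X_i)$ take values in a separable Hilbert space, with $h$ deterministic and centered summands. Assume that
\[
\bE\|Y\|^2\le Q,\qquad \|y_i(X_i)\|^2\le\eta Q,\qquad \sum_i\bE\langle g,y_i(X_i)\rangle^2\le\eta Q\|g\|^2\quad\text{for all }g .
\]
Let $Y'$ be another such sum. For $x\ge1$, with probability at least $1-Ce^{-x}$,
\[
|\langle Y,Y'\rangle-\bE\langle Y,Y'\rangle|\le C\eta^{1/4}Qx^2 .
\]
\end{lemma}

\begin{proof}
By polarization, we may take $Y=Y'$. Let $S=Y-h$. Talagrand's two-sided inequality \citep{KR05} states that, for summands of norm at most $M$ and weak variance at most $w^2$,
\[
\bigl|\|S\|-\bE\|S\|\bigr|\le C\Bigl(\sqrt{(w^2+M\bE\|S\|)x}+Mx\Bigr)
\]
with probability at least $1-2e^{-x}$. Here the right side is at most $C\eta^{1/4}\sqrt Q\,x$. By integration, $\Var\|S\|\le C\eta^{1/2}Q$. On the same event, therefore, $|\|S\|^2-\bE\|S\|^2|\le C\eta^{1/4}Qx^2$. Finally, Bernstein's inequality gives $|\langle h,S\rangle|\le C\eta^{1/2}Qx$ with probability at least $1-2e^{-x}$.
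\end{proof}

Let $g_a=s-s_a-P(s-s_a)$. Expanding the criterion gives
\begin{equation}\label{eq:HO}
\HO_T(a)=\Lambda_T+B_a+\|P_T\Phi_a\|^2-2\langle P_T\Phi_a,P_{T^c}\Phi_a\rangle+2P_{T^c}g_a,
\end{equation}
where $\Lambda_T=-\|s\|^2-2(P_{T^c}-P)s$ does not depend on $a$. Define also
\[
h_{T,T'}(a,b)=\langle s_a-s,s_b-s\rangle+\frac{|T\cap T'|}{|T||T'|}\langle\Phi_a,\Phi_b\rangle_P .
\]

\begin{lemma}\label{lem:first}
If $|T|=|T'|=t\in[\sqrt n,n]$, then w.o.p., for all $a,b\in\cA_n$,
\[
\langle\sh_a^{\,T}-s,\sh_b^{\,T'}-s\rangle=h_{T,T'}(a,b)+O(n^{-c})\bigl(r_t(a)+r_t(b)\bigr).
\]
If $T$ is one of the training sets, then w.o.p., for all $a\in\cA_n$,
\[
\HO_T(a)=\Lambda_T+r_m(a)\bigl(1+O(n^{-c})\bigr).
\]
\end{lemma}

\begin{proof}
By \eqref{eq:basic}, Lemma~\ref{lem:hilbert} applies with $Q=C(r_t(a)+r_t(b))$ and $\eta=1/(t\,r(t))\le n^{-\delta/2}$. Taking $x=\log^2n$ and a union bound, which \eqref{H2} allows, proves the first claim. Since $p\ge\varepsilon m$, the same argument handles the two quadratic terms in \eqref{eq:HO}. For the last term, Bernstein's inequality gives, w.o.p.,
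\[
|P_{T^c}g_a|\le C\bigl(\sqrt{B_a/m}+D_a^{1/4}/m\bigr)\log^2n\le C\Delta^{-1/2}r_m(a)\log^2n .
\]
\end{proof}

Fix a small enough $c_0\in(0,\delta/4)$, and let
\[
\cN=\{a:r_m(a)\le(1+n^{-c_0})r\}\subset\cA_n .
\]
On $\cN$, we have $D_a\le C\Delta$ and $B_a\le2r$. By Lemma~\ref{lem:first}, each $\ah_{T_j}$ belongs to $\cN$ w.o.p. The same holds for $\ah_{\mathrm{cv}}$ when $V$ is fixed. Expanding the square gives, uniformly in $V$,
\begin{equation}\label{eq:risk}
R(\sag)=\frac1{V^2}\sum_{j,k}\bE\,h_{T_j,T_k}(\ah_{T_j},\ah_{T_k})+O(n^{-c}r).
\end{equation}

\section{The joint law of two hold-out choices}

\subsection{An invariance principle for minimizers}

The first part of the next lemma is the Lindeberg method with a smoothed minimum, as in \citet{Cha05} and \citet{CCK13}; see \citet{BO18} for martingales. The second part passes from the minimum to the minimizer by a linear perturbation. It requires no separation between the candidates. We write $|\cdot|_\infty$ for the largest absolute entry of a vector or matrix.

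\begin{lemma}\label{lem:inv}
Let $J$ be finite, $\ell=\log(e|J|)$ and $\eta\in(0,1]$. Let $(\xi_i)_{i\le n}$ be bounded martingale differences in $\R^J$ with conditional covariance matrices $\Gamma_i$, and put $\gamma_i=|\bE\Gamma_i|_\infty$. Assume that
\begin{gather*}
\sum_i\gamma_i\le C_0,\qquad \max_i\gamma_i\le\eta^2,\\
\sum_i\bE|\Gamma_i-\bE\Gamma_i|_\infty\le\eta,\qquad
\sum_i\bE\bigl[|\xi_i|_\infty^3\un_{|\xi_i|_\infty>\eta}\bigr]\le\eta .
\end{gather*}
Let $Z=\sum_i\xi_i$, and let $G$ be centered Gaussian with the same covariance. For every $u\in\R^J$, the following hold with $C$ depending only on $C_0$.
\begin{enumerate}
\item[(a)] $|\bE\min(u+Z)-\bE\min(u+G)|\le C\eta^{1/3}\ell^{3/2}$.
\item[(b)] Let $\mathsf d(j,k)^2=\Var(G_j-G_k)$. Let $H\in\R^J$ satisfy $|H|_\infty\le C_0$ and $|H_j-H_k|\le C_0\,\mathsf d(j,k)$. Let $\bar\jmath$ minimize $u+G$, and let $\hat\jmath$ be a random index with $\bE[(u+Z)_{\hat\jmath}-\min(u+Z)]\le\eta$. Then
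\[
|\bE H_{\hat\jmath}-\bE H_{\bar\jmath}|\le C\eta^{1/9}\ell^{3/2}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $\lambda=\eta^{-1/3}$ and $F(x)=-\lambda^{-1}\log\sum_je^{-\lambda x_j}$. Let $\nu_x$ be the probability on $J$ proportional to $e^{-\lambda x_j}$. Then
\[
|F(x)-\min x|\le\frac\ell\lambda,\qquad
\sum_{j,k}|\partial_{jk}F(x)|\le2\lambda,\qquad
|D^3F(x)[y,y,y]|\le8\lambda^2\nu_x(|y|^3).
\]
So the remainder of the second-order expansion of $F(x+y)$ at $x$ is at most $C\lambda^2|y|_\infty^3$. If $|y|_\infty\le\eta$, it is also at most $C\lambda^2\eta\,\nu_x(y^2)$, because $\nu_{x+ty}\le e^2\nu_x$ for $t\in[0,1]$.

Write $G=\sum_i\chi_i$, with independent Gaussian vectors $\chi_i$ of covariance $\bE\Gamma_i$, independent of the martingale. Put $x_i=u+\sum_{k<i}\xi_k+\sum_{k>i}\chi_k$. Then
\[
\bE F(u+Z)-\bE F(u+G)=\sum_i\bE\bigl[F(x_i+\xi_i)-F(x_i+\chi_i)\bigr].
\]
Expand at $x_i$, conditionally on the past of the martingale and on $(\chi_k)_{k>i}$. The first-order terms vanish. The second-order terms contribute at most $\lambda\eta$ in total. The remainders for the $\xi_i$ contribute at most
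\[
C\lambda^2\eta\Bigl(1+\sum_i\bE|\Gamma_i|_\infty\Bigr)\le C\lambda^2\eta .
\]
Those for the $\chi_i$ contribute at most $C\lambda^2\sum_i(\gamma_i\ell)^{3/2}\le C\lambda^2\eta\ell^{3/2}$. This proves (a).

(b) Let $t\in(0,1]$, and let $j_t$ minimize $u+tH+G$. We have
\begin{align*}
\min(u+tH+Z)&\le(u+Z)_{\hat\jmath}+tH_{\hat\jmath},\\
\min(u+tH+G)&\ge\min(u+G)+tH_{j_t}.
\end{align*}
Applying (a) to $u$ and to $u+tH$ yields
\begin{equation}\label{eq:pert}
\bE H_{\hat\jmath}\ge\bE H_{\bar\jmath}-C_0\,\bE\,\mathsf d(j_t,\bar\jmath)-C\eta^{1/3}\ell^{3/2}/t .
\end{equation}
To bound the distance, note that $(u+G)_{j_t}\le\min(u+G)+2C_0t$. Let $\widetilde G$ be an independent copy of $G$. Keeping only the coordinates $j_t$ and $\bar\jmath$, we get
\[
\bE\bigl[\min(u+G+\sqrt t\,\widetilde G)\,\big|\,G\bigr]\le\min(u+G)+2C_0t-\sqrt{t/(2\pi)}\;\mathsf d(j_t,\bar\jmath).
\]
The expectation of the left side is
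\[
\bE\min(u+\sqrt{1+t}\,G)\ge\bE\min(u+G)-t\,\bE|G|_\infty/2 .
\]
Since $\bE|G|_\infty\le C\sqrt\ell$, it follows that $\bE\,\mathsf d(j_t,\bar\jmath)\le C\sqrt{t\ell}$. Take $t=\eta^{2/9}$ in \eqref{eq:pert}, and repeat the argument with $-H$.
\end{proof}

\subsection{The Gaussian criteria}

Fix two distinct training sets $T,T'$. Primes denote quantities built from $T'$. As in \citet{AL16}, we write the criterion as a U-statistic of order two. Let
\[
e_i=\frac{\un_{i\in T}}m,\qquad f_i=\frac{\un_{i\notin T}}p,\qquad A_{ij}=e_ie_j-e_if_j-f_ie_j,
\]
and
\[
k_a(x,y)=\langle\Phi_a(x),\Phi_a(y)\rangle=K_a(x,y)-s_a(x)-s_a(y)+\|s_a\|^2 .
\]
For $a\in\cN$, define $u_a=(r_m(a)-r)/\sigma\ge0$ and
\[
Z_a=\frac1\sigma\sum_{i\ne j}A_{ij}k_a(X_i,X_j)+\frac2\sigma\sum_if_ig_a(X_i).
\]
By \eqref{H1} and \eqref{eq:basic}, uniformly over $a\in\cN$ and $x$,
\begin{equation}\label{eq:kg}
\begin{gathered}
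|k_a|\le C\Delta,\qquad P\bigl(k_a(x,\cdot)^2\bigr)\le C\Delta,\qquad \|k_a\|_{\mathrm{op}}\le L,\\
P(g_a^2)\le Cr,\qquad |g_a|\le C\Delta^{1/4}.
\end{gathered}
\end{equation}
Here $\|k_a\|_{\mathrm{op}}$ is the norm of the integral operator on $L^2(P)$, which equals the norm of the covariance operator of $\Phi_a(X)$.

By Hoeffding's inequality, w.o.p., the diagonal term $m^{-2}\sum_{i\in T}k_a(X_i,X_i)$ differs from $v_a/m$ by at most $C\Delta m^{-3/2}\log n=C\sigma\sqrt r\log n$. Thus \eqref{eq:HO} gives, w.o.p., for all $a\in\cN$,
\begin{equation}\label{eq:HOZ}
\frac{\HO_T(a)-\Lambda_T-r}{\sigma}=u_a+Z_a+O(n^{-c}).
\end{equation}

Let $(G,G')$ be centered Gaussian with the covariance of $(Z,Z')$. The kernels $k_a$ are centered in each variable, so the quadratic and linear parts are uncorrelated. We can therefore write $G=U+W$ and $G'=U'+W'$, where $(U,U')$ is independent of $(W,W')$ and
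\[
\Cov(U_a,U_b)=\frac{2}{\sigma^2}\Bigl(\sum_{i\ne j}A_{ij}^2\Bigr)P^{\otimes2}(k_ak_b),
\qquad
\Cov(W_a,W_b)=\frac{4m}{p\,r}P(g_ag_b).
\]
The vectors $U'$ and $W'$ have the same laws as $U$ and $W$. The cross-covariances are $\rho_1\Cov(U)$ and $\rho_2\Cov(W)$, where
\[
\rho_1=\frac{\sum_{i\ne j}A_{ij}A'_{ij}}{\sum_{i\ne j}A_{ij}^2},
\qquad
\rho_2=\frac{|T^c\cap T'^c|}{p}\le1-\frac{\varepsilon m}p .
\]
These two numbers depend only on the splits.

We have
\[
\sum_{i\ne j}A_{ij}^2=m^{-2}(1+2m/p-1/m)\asymp m^{-2}.
\]
For $i,j\in T'\setminus T$, we have $A_{ij}=0$ and $A'_{ij}=m^{-2}$. By \eqref{T}, these pairs carry a fraction of $\sum_{i\ne j}A_{ij}'^2$ that is bounded below in terms of $\varepsilon$. The Cauchy--Schwarz inequality then gives
\begin{equation}\label{eq:rho1}
|\rho_1|\le\rho(\varepsilon)<1 .
\end{equation}

Let $\bar a$ and $\bar a'$ minimize $u+G$ and $u+G'$ over $\cN$. Define
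\[
\varrho(a,b)^2=\frac{\|K_a-K_b\|^2_{L^2(\mu\otimes\mu)}}{\Delta}+\Bigl(\frac mp\Bigr)^2\frac{\|s_a-s_b\|^2}{r}.
\]

\begin{proposition}\label{prop:joint}
Let $H:\cN^2\to\R$ be bounded by $C$ and $C$-Lipschitz in each argument for $\varrho$. Extend it by zero outside $\cN^2$. Then, uniformly over such $H$,
\[
\bE H(\ah_T,\ah_{T'})=\bE H(\bar a,\bar a')+O(n^{-c}).
\]
\end{proposition}

\begin{proof}
We apply Lemma~\ref{lem:inv} on $J=\cN^2$, with shift $u_a+u_b$, process $Z_a+Z'_b$ and $\eta=n^{-c}$. Note that $\ell\le C\log n$. Take $\hat\jmath=(\ah_T,\ah_{T'})$ when this pair lies in $\cN^2$, and a fixed element of $\cN^2$ otherwise. By \eqref{eq:HOZ}, it is an approximate minimizer as required.

\emph{Martingale conditions.} We have $Z_a=\sum_i\Psi_{i,a}(X_i)$, where
\[
\Psi_{i,a}=\frac2\sigma\Bigl(\sum_{j<i}A_{ij}k_a(X_j,\cdot)+f_ig_a\Bigr).
\]
The increments are $\xi_i(a,b)=\Psi_{i,a}(X_i)+\Psi'_{i,b}(X_i)$. Let $w_i=e_i+f_i+e_i'+f_i'$. Then $w_i\le C/m$, $\sum_iw_i=4$ and $|A_{ij}|\le w_iw_j$.

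View $\Psi_{i,a}$ as a sum of independent vectors in $L^2(P)$. By \eqref{eq:kg} and $\sigma^{-2}=m^2/\Delta$, its expected squared norm is at most $Cmw_i^2$. Each random summand has squared norm at most $Cw_i^2$, and the weak variance is at most $Cmw_i^2/\Delta$. The same bounds hold for $\Psi'_{i,b}$. So Lemma~\ref{lem:hilbert} applies with $Q=Cw_i$ and with $1/\Delta$ as its small parameter. The entries of $\Gamma_i$ are inner products of these vectors, hence
\[
\gamma_i\le Cw_i,\qquad \bE|\Gamma_i-\bE\Gamma_i|_\infty\le Cw_i\Delta^{-1/4}\log^2n .
\]

Conditionally on $X_i$, the sum over $j<i$ in $\Psi_{i,a}(X_i)$ has independent centered terms bounded by $Cm^{-1/2}$, and variance at most $C/m$. The remaining term is bounded by $C\Delta^{-1/4}$. By Bernstein's inequality, $\max_i|\xi_i|_\infty\le n^{-c}$ w.o.p. The increments are also bounded by a power of $n$. This verifies the four conditions of Lemma~\ref{lem:inv}.

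\emph{Lipschitz condition.} The models contain the constants, so $K_a-K_b$ has $\mu$-integral zero in each variable. It is thus orthogonal in $L^2(\mu\otimes\mu)$ to functions of one variable, and
\[
P^{\otimes2}\bigl((k_a-k_b)^2\bigr)\ge L^{-2}\|K_a-K_b\|_{L^2(\mu\otimes\mu)}^2 .
\]
Likewise, $s_a-s_b$ has $\mu$-integral zero, so $P((g_a-g_b)^2)\ge L^{-1}\|s_a-s_b\|^2$. Next,
\[
\Var(U_a-U_{a_1}+U'_b-U'_{b_1})\ge(1-|\rho_1|)\bigl[\Var(U_a-U_{a_1})+\Var(U_b-U_{b_1})\bigr],
\]
and the same holds for $W$ with $\rho_2$. Using \eqref{eq:rho1} and $1-\rho_2\ge\varepsilon m/p$, we obtain
\[
\mathsf d\bigl((a,b),(a_1,b_1)\bigr)^2\ge C^{-1}\bigl(\varrho(a,a_1)^2+\varrho(b,b_1)^2\bigr).
\]
Lemma~\ref{lem:inv}(b) now gives the result.
\end{proof}

We will use two standard Gaussian facts. Let $\zeta,\zeta'$ be standard Gaussian vectors whose pairs of coordinates $(\zeta_i,\zeta'_i)$ are independent and jointly Gaussian, with correlations in $[-\rho,\rho]$. For a square-integrable Hilbert-valued $F$, the Hermite expansion gives
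\begin{equation}\label{eq:hermite}
\bigl|\bE\langle F(\zeta)-\bE F(\zeta),F(\zeta')-\bE F(\zeta)\rangle\bigr|\le\rho\Var F(\zeta),
\end{equation}
where $\Var Y=\bE\|Y-\bE Y\|^2$. For Borel sets $E,E'$, hypercontractivity \citep{Nel73} gives
\begin{equation}\label{eq:hyper}
\bP(\zeta\in E,\zeta'\in E')\le\bigl(\bP(\zeta\in E)\,\bP(\zeta'\in E')\bigr)^{1/(1+\rho)} .
\end{equation}
By construction, $G$ and $G'$ are the images under one linear map of such vectors, with $\rho=\max(|\rho_1|,\rho_2)$. The same is true of $U$ and $U'$, with $\rho=|\rho_1|$.

\section{Proof of Theorem~\ref{thm:general}}\label{app:general}

Here $p=n/V$ and $m=(V-1)p$, so that $r(n)\le r\le Vr(n)/(V-1)$. Let $T=T_1$ and $T'=T_2$.

\paragraph{Step 1: the gain is a disagreement between folds.}
Put $\omega=V(V-2)/(V-1)^2$, so that $|T\cap T'|/m^2=\omega/n$. In the Hilbert space $L^2(\mu)\oplus L^2(P;L^2(\mu))$, define
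\[
\Theta_a=\bigl(s_a-s,\ \sqrt{\omega/n}\,\Phi_a\bigr).
\]
Then $h_{T,T'}(a,b)=\langle\Theta_a,\Theta_b\rangle$ and $h_{T,T}(a,a)=r_m(a)$. A direct computation gives
\[
\frac1V\,r_m(a)+\Bigl(1-\frac1V\Bigr)\|\Theta_a\|^2=r_n(a).
\]
By Lemma~\ref{lem:first},
\begin{equation}\label{eq:refit}
R(\sre)=\bE r_n(\ah_T)+O(n^{-c}r),\qquad R(\scv)=\bE r_n(\ah_{\mathrm{cv}})+O(n^{-c}r).
\end{equation}
The folds are exchangeable, so \eqref{eq:risk} becomes
\begin{equation}\label{eq:gain}
R(\sre)-R(\sag)=\Bigl(1-\frac1V\Bigr)\frac12\,\bE\|\Theta_{\ah_T}-\Theta_{\ah_{T'}}\|^2+O(n^{-c}r).
\end{equation}
Also, $I_n$ is the variance of $(s_{\ah_T},n^{-1/2}\Phi_{\ah_T})$, whence
\begin{equation}\label{eq:I}
\omega I_n\le\Var\Theta_{\ah_T}\le I_n .
\end{equation}

\paragraph{Step 2: the folds are nearly uncorrelated.}
The validation sets are disjoint, so $\rho_2=0$. Let $x=(V-2)/(V-1)$, and consider $m^2\sum_{i,j}A_{ij}A'_{ij}$. Pairs with both indices in $T\cap T'$ contribute $x^2$. Pairs with exactly one index there contribute $-4x$. Pairs with one index in each validation set contribute $2$, and the other pairs contribute $0$. Therefore
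\[
\rho_1=\frac{x^2-4x+2}{2V-1}+O(1/n).
\]
Since $x\in[1/2,1)$, the numerator lies in $(-1,1/4]$. So $|\rho_1|\le\rho:=1/(2V-1)$ for large $n$, and \eqref{eq:hermite} gives
\begin{equation}\label{eq:two}
(1-\rho)\Var\Theta_{\bar a}\le\frac12\,\bE\|\Theta_{\bar a}-\Theta_{\bar a'}\|^2\le(1+\rho)\Var\Theta_{\bar a}.
\end{equation}

We have $\|\Phi_a-\Phi_b\|_P^2\le L\|K_a-K_b\|^2_{L^2(\mu\otimes\mu)}$. Thus, on $\cN$,
\[
\|\Theta_a\|^2\le2r,\qquad \|\Theta_a-\Theta_b\|^2\le Cr\varrho(a,b)^2 .
\]
So Proposition~\ref{prop:joint} applies to $H(a,b)=\|\Theta_a-\Theta_b\|^2/r$. It allows us to replace $(\bar a,\bar a')$ by $(\ah_T,\ah_{T'})$ in the middle of \eqref{eq:two}, with an error $O(n^{-c}r)$.

The proposition also applies to $(a,b)\mapsto H(a,a_0)$, uniformly in $a_0\in\cN$. Write a variance as half the mean squared distance between two independent copies, and replace one copy at a time. This gives $\Var\Theta_{\bar a}=\Var\Theta_{\ah_T}+O(n^{-c}r)$. Combining \eqref{eq:gain}, \eqref{eq:I} and \eqref{eq:two} proves \eqref{eq:main-re}, because
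\[
\Bigl(1-\frac1V\Bigr)\omega(1-\rho)=\frac{2V-4}{2V-1},\qquad
\Bigl(1-\frac1V\Bigr)(1+\rho)=\frac{2V-2}{2V-1}.
\]

\paragraph{Step 3: CV and the refitted hold-out have the same risk for most $n$.}
We have $r_n(a)=r_m(a)-v_a(1/m-1/n)$. By \eqref{eq:refit}, it suffices to show that, for most $m$, the oscillation of $v_a$ over $\cN$ is $O(n^{-c}mr)$.

Let $N$ be a large power of two. For integers $t\in[N,2N)$, let
\[
\cN_t=\{a:r_t(a)\le(1+N^{-c_0})r(t)\},\qquad \osc(t)=\max_{a,b\in\cN_t}(v_a-v_b).
\]
If $m\in[N,2N)$, then $\cN\subset\cN_m$. For each $t'$, choose a minimizer $a(t')$ of $r_{t'}$ and write $v(t')=v_{a(t')}$. For $a\in\cN_t$, add the inequalities
\[
r_t(a)\le r_t(a(t'))+N^{-c_0}r(t),\qquad r_{t'}(a(t'))\le r_{t'}(a).
\]
This gives $(v_a-v(t'))(1/t-1/t')\le N^{-c_0}r(N)$. Taking $t'=t\pm q$ with $q=\lceil N^{1-c_0/2}\rceil$, we get
\[
\osc(t)\le v(t+q)-v(t-q)+CN^{1-c_0/2}r(N).
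\]
The function $t\mapsto t\,r(t)$ is nondecreasing and $r$ is nonincreasing, so $0\le v(t')\le3Nr(N)$ for $t'\le3N$. The sum over $t$ telescopes, and
\[
\sum_{N\le t<2N}\osc(t)\le CN^{2-c_0/2}r(N).
\]
Hence $\osc(t)\le N^{1-c_0/4}r(N)\le2N^{-c_0/4}\,t\,r(t)$, except for at most $CN^{1-c_0/4}$ values of $t$. Let $\cE$ be the set of $n$ for which $m$ is such an exception. Summing over powers of two bounds $|\cE\cap[1,N]|$ as stated, and \eqref{eq:main-cv} follows.
\qed

\section{Proofs of the results on histograms}\label{app:hist}

\subsection{The deterministic risk}

Let $\gamma=\frac1{12}\int|\nabla s|^2>0$. Expand $s$ to second order at the center of each cube. The linear term is odd and the centered quadratic term is even, so they are orthogonal on the cube. The midpoint rule for $|\nabla s|^2$ then gives $B_a=\gamma a^{-2}+O(a^{-4})$. Each $B_a$ is positive, so $B_a\asymp a^{-2}$. As $v_a=a^d-\|s_a\|^2$,
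\begin{equation}\label{eq:psi}
r_m(a)=\psi(a)+O(a^{-4}+m^{-1}),\qquad \psi(t)=\gamma t^{-2}+t^d/m .
\end{equation}
The convex function $\psi$ is minimal at $t_*=(2\gamma m/d)^{1/(d+2)}$, and $\psi''(t)\asymp t_*^{-4}$ for $t\asymp t_*$. It follows that $r=\psi(t_*)(1+O(1/t_*))$, and that \eqref{H3} holds with $\delta=1/(d+3)$. Moreover, $\Delta\asymp t_*^d$ and $\sigma\asymp t_*^{-2-d/2}$. Uniformly over $a\in\cN$,
\begin{equation}\label{eq:share}
a=t_*\bigl(1+O(n^{-c})\bigr),\qquad \frac{a^d}m=\frac{2r}{d+2}\bigl(1+O(n^{-c})\bigr).
\end{equation}

\subsection{The overlap of two grids}

Write $\{x\}$ for the coordinatewise fractional part of $x$. In this subsection, $a,b\in\cN$ and $j=|a-b|\ge1$.

\begin{lemma}\label{lem:equi}
For fixed Lipschitz functions $w$ on $[0,1]^d$ and $F$ on $[0,1]^{2d}$,
\[
\int w(x)F(\{ax\},\{bx\})\,dx=\int w\iint F+O\Bigl(\frac ja+\frac1j\Bigr).
\]
The term $1/j$ can be omitted when $w$ is constant.
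\end{lemma}

\begin{proof}
Let $\bar F(y)=\int F(z,\{z+y\})\,dz$. This function is periodic, with mean $\iint F$. Moving $y$ by at most $\eta$, in a way that may depend on $z$, changes the integral by $O(\eta)$. Indeed, the integrand changes by $O(\eta)$ unless a coordinate of $z+y$ is within $\eta$ of an integer, and this happens on a set of measure $O(\eta)$. In particular, $\bar F$ is Lipschitz.

On the cube of the $a$-grid with lower corner $x_0$, write $x=x_0+z/a$. Then
\[
\{ax\}=z,\qquad \{bx\}=\{z+(b-a)x_0+(b-a)z/a\}.
\]
So the mean of $F(\{ax\},\{bx\})$ on this cube is $\bar F((b-a)x_0)+O(j/a)$. The integral in the statement therefore equals $\int w(x)\bar F((b-a)x)\,dx+O(j/a)$. On each cube of the $j$-grid, $\bar F((b-a)x)$ has mean $\iint F$ and $w$ varies by $O(1/j)$.
\end{proof}

A Taylor expansion, and the volume of the intersection of the two cubes containing $x$, give for almost every $x$
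\begin{align*}
s(x)-s_a(x)&=a^{-1}\sum_{l=1}^d\partial_ls(x)\bigl(\{ax_l\}-\tfrac12\bigr)+O(a^{-2}),\\
\langle K_a(x,\cdot),K_b(x,\cdot)\rangle&=a^d\Bigl[\prod_{l=1}^d\bigl(1-|\{ax_l\}-\{bx_l\}|\bigr)+O(j/a)\Bigr].
\end{align*}
Since $\int_0^1\!\int_0^1(1-|z-z'|)\,dz\,dz'=2/3$, Lemma~\ref{lem:equi} yields, with $\eta_{ab}=j/a+1/j$,
\begin{align}
\langle s_a-s,s_b-s\rangle&=O(a^{-2}\eta_{ab}),\label{eq:ov1}\\
\langle\Phi_a,\Phi_b\rangle_P&=a^d\bigl[(2/3)^d+O(\eta_{ab})\bigr],\label{eq:ov2}\\
P^{\otimes2}(k_ak_b)&=a^d\|s\|^2\bigl[(2/3)^d+O(\eta_{ab})\bigr],\label{eq:ov3}\\
\|K_a-K_b\|^2_{L^2(\mu\otimes\mu)}&=2a^d\bigl[1-(2/3)^d+O(j/a)\bigr].\label{eq:ov4}
\end{align}
The last three lines use $w=s$, $w=s^2$ and $w=1$ respectively. In \eqref{eq:ov2} and \eqref{eq:ov3}, centering contributes $O(1)$. In \eqref{eq:ov3}, we also used that $s(y)=s(x)+O(1/a)$ wherever $K_a(x,y)\ne0$. In the same way, $P^{\otimes2}(k_a^2)=a^d\|s\|^2(1+O(1/a))$.

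\subsection{Proof of Theorem~\ref{thm:hist}}

The main task is to show that
\begin{equation}\label{eq:chaos}
\bP\bigl(|\ah_T-\ah_{T'}|\le n^c\bigr)=O(n^{-c})
\end{equation}
for two distinct training sets. By \eqref{eq:share} and \eqref{eq:ov4}, $\varrho(a,b)\ge1/C$ for distinct $a,b\in\cN$. Proposition~\ref{prop:joint} thus applies to every bounded $H$, and it suffices to prove \eqref{eq:chaos} for $(\bar a,\bar a')$. The use of hypercontractivity for this purpose follows the theory of chaos in Gaussian fields \citep{Cha14}.

\paragraph{Step 1: each model has many competitors.}
Let $\cK$ be the set of multiples of $\lceil t_*^{1/8}\rceil$ within distance $t_*^{1/4}$ of $t_*$. For $b\in\cK$, \eqref{eq:psi} gives
\[
r_m(b)-r\le C(t_*^{-7/2}+m^{-1})\le C\sigma .
\]
This is where $d\le3$ is used. Hence $\cK\subset\cN$ and $u_b\le C$ on $\cK$. Since $u\ge0$, for every $a\in\cN$,
\begin{equation}\label{eq:win}
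\bar a=a\quad\Longrightarrow\quad\max_{b\in\cK}(G_a-G_b)\le C .
\end{equation}

The variables $U_a$, $a\in\cN$, have variance $\varsigma^2(1+o(1))$ for a common $\varsigma\asymp1$. By \eqref{eq:ov3}, the correlation between distinct elements of $\cK$ is $(2/3)^d+o(1)$. Also, $|\cK|\ge t_*^{1/8}$ and $m\ge\sqrt n$.

Sudakov's inequality states that a centered Gaussian vector with $N$ coordinates at mutual $L^2$ distance at least $\beta$ has expected maximum at least a universal multiple of $\beta\sqrt{\log N}$. Gaussian concentration states that its maximum falls $x$ below its mean with probability at most $e^{-x^2/(2v)}$, where $v$ is the largest variance. See \citet{BLM13} for both. So there is $c_d>0$, depending only on $d$, such that $M_a=\max_{b\in\cK}(U_a-U_b)$ satisfies
\begin{equation}\label{eq:sud}
\bE M_a\ge c_d\varsigma\sqrt{\log n},\qquad
\bP\Bigl(M_a\le\tfrac12c_d\varsigma\sqrt{\log n}\Bigr)\le n^{-c_d^2/40}.
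\end{equation}

\paragraph{Step 2: no model is selected often.}
We have $\Var W_a\le Cm/p$ and $|\cN|\le n$. Hence there is $\tau_0>0$, depending on $s$ and $\varepsilon$, such that for $m/p\le\tau_0$ the event
\[
\Omega=\bigl\{|W|_\infty\vee|W'|_\infty\le\tfrac15c_d\varsigma\sqrt{\log n}\bigr\}
\]
has probability at least $1-1/n$.

If $m/p\le\tau_0$, we work conditionally on $(W,W')$, on the event $\Omega$. Then $\bar a$ is a function of $U$, and $\bar a'$ is a function of $U'$. By \eqref{eq:win} and \eqref{eq:sud}, each takes any given value with probability at most $n^{-c_1}$, where $c_1=c_d^2/40$. Inequality \eqref{eq:hyper} applies with $\rho=\rho(\varepsilon)$.

If $m/p>\tau_0$, we do not condition. By Jensen's inequality, the maximum in \eqref{eq:win} has mean at least $\bE M_a$. The variances of $G$ are bounded, so Gaussian concentration again bounds the probability of any given value by $n^{-c_1}$, for some $c_1>0$. Inequality \eqref{eq:hyper} applies with $\rho=\max(\rho(\varepsilon),1-\varepsilon\tau_0)<1$.

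\paragraph{Step 3: the two choices are far apart.}
In either case, let $\pi$ and $\pi'$ be the laws of $\bar a$ and $\bar a'$, conditional in the first case. Put $c_2=c_1(1-\rho)/(1+\rho)$. By \eqref{eq:hyper}, the probability of $\{\bar a=a,\bar a'=b\}$ is at most
\[
(\pi_a\pi'_b)^{1/(1+\rho)}\le n^{-c_2}\sqrt{\pi_a\pi'_b}\le n^{-c_2}(\pi_a+\pi'_b)/2 .
\]
Summing over $|a-b|\le q$ and removing the conditioning gives
\[
\bP(|\bar a-\bar a'|\le q)\le(2q+1)n^{-c_2}+1/n .
\]
Taking $q=n^{c_2/2}$ proves \eqref{eq:chaos}.

\paragraph{Step 4: conclusion.}
If $a,b\in\cN$ and $|a-b|>n^c$, then \eqref{eq:share}, \eqref{eq:ov1} and \eqref{eq:ov2} give
\[
h_{T,T'}(a,b)=r\Bigl[\kappa_d\frac{|T\cap T'|}m+O(n^{-c})\Bigr].
\]
On all of $\cN^2$, $|h_{T,T'}|\le2r$. The diagonal terms in \eqref{eq:risk} equal $r(1+O(n^{-c}))$. Inserting these estimates and \eqref{eq:chaos} in \eqref{eq:risk} proves the formula. When $\varepsilon=1$ and $m/p\le\tau_0$, all the exponents used depend only on $d$, which proves the last assertion.
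\qed

\subsection{Proof of Corollary~\ref{cor:hist}}

By \eqref{eq:psi} and Lemma~\ref{lem:first}, $r(m)\sim(m/n)^{-2/(d+2)}\Ror$.

For (i), $\bar o=(V-2)/(V-1)$. The limit is at most $(1-1/V)^{d/(d+2)}<1$, since $\kappa_d\le1$.

For (ii), Hoeffding's inequality for sampling without replacement shows that, w.o.p., $|T_j\cap T_k|/m=\tau+O(n^{-1/3})$ for all $j\ne k$. Apply Theorem~\ref{thm:hist} conditionally on the training sets.

For (iii), $\varepsilon=1$, $\bar o=0$ and $m/n\to0$. Let $c$ be the exponent depending only on $d$ in Theorem~\ref{thm:hist}, and take $\alpha=\min(c,1/3)$. Then \eqref{T} holds, and
\[
R(\sag)\le Cn^{-\alpha}m^{-2/(d+2)}\le Cn^{-(2+\alpha d)/(d+2)} .
\]
\qed

\subsection{Proof of Proposition~\ref{prop:high}}\label{app:high}

The conditions of Lemma~\ref{lem:inv} also hold for $Z$ alone, by the verification in Proposition~\ref{prop:joint}. Part (a), applied to $\pm Z$ with zero shift, gives $\bE(\max Z-\min Z)\le C\sqrt{\log n}$. By \eqref{eq:HOZ} and Markov's inequality, with probability $1-o(1)$, the choice $a=\ah_T$ satisfies
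\begin{equation}\label{eq:tie}
r_m(a)\le r+\sigma\log m .
\end{equation}
Call $m$ \emph{tied} if two integers satisfy \eqref{eq:tie}. If $m$ is not tied, $\ah_T$ equals one deterministic value with probability $1-o(1)$. Since $\ah_T\in\cN$ w.o.p., this gives $I_n=o(r)$.

It remains to count the tied $m\in[N,2N)$. Put $A=N^{1/(d+2)}$. For $d\ge5$, both $\sigma\log m$ and $1/m$ are $O(A^{-4})$. By \eqref{eq:psi}, the solutions of \eqref{eq:tie} lie within a bounded distance of $t_*\asymp A$. So only $O(A)$ pairs $a\ne b$ can occur as $m$ ranges over $[N,2N)$.

For each such pair, $m\mapsto r_m(a)-r_m(b)$ is monotone. Its derivative has absolute value $|v_a-v_b|/m^2\ge1/(CNA^3)$. The difference is therefore $O(A^{-2-d/2}\log N)$ for at most $1+CNA^{1-d/2}\log N$ integers $m$. The number of tied values is thus
\[
O\bigl(A+NA^{2-d/2}\log N\bigr)=o(N).
\]
This proves the first assertion. The second follows from \eqref{eq:main-cv}.
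\qed

\end{document}
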